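\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\title{An asymptotically sharp entropy bound for\\ linear binary extractors on IID sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much Shannon entropy can be missing from the $k$ output bits of a linear binary extractor whose output is within total variation distance $\tau$ of uniform. The input bits are IID with a fixed bias, and $\tau$ is bounded away from $1$. The continuity inequality used by Meneghetti, Sala and Tomasi allows a loss of order $k\tau$. We show that the loss is $O(\tau+\tau\sqrt{k/\log(1/\tau)})$ for any input length, and we determine the worst case up to a factor $1+o(1)$ when $\log(1/\tau)=o(k^{1/3})$. The proof rests on a new inequality for affine subspaces, which also shows that a linear map of IID bits never increases the ratio of varentropy to entropy.
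\end{abstract}

\section{Introduction}

The raw bits of a physical random number generator are usually biased, and one of the cheapest remedies is to multiply them by a fixed binary matrix. Lacharme \cite{Lac08} bounded the bias and the min-entropy of the result using the minimum distance of the code that the matrix generates. Meneghetti, Sala and Tomasi \cite{MST14} proceeded in two steps. They first bounded the total variation distance (TVD) from uniform using the weight distribution of the code. They then turned this into a bound on the entropy rate by means of a continuity inequality for entropy, taken from \cite{Sas13}.

When the weight distribution is known, Parseval's identity gives further bounds on both quantities, see \cite{DDRT22, PB23}. These pass through the collision probability of the output. They cannot be small when the rate of the code lies between the collision entropy and the Shannon entropy of the source, although very good extractors exist at such rates.

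Our subject is the second step: what does a bound on the TVD, however it was obtained, say about the entropy of a linear extractor? For arbitrary distributions on $k$ bits, a distance $\tau$ may hide a loss of about $k\tau$ bits, and the continuity inequality is essentially optimal. The output of a linear extractor turns out to be much more constrained. We work in the following setting.

\begin{defn}\label{def:setting}
Fix $0<\varepsilon<1$ and put $p=\frac{1-\varepsilon}{2}$, $q=\frac{1+\varepsilon}{2}$. The \textit{source} is a vector $\bar X=(X_1,\ldots,X_n)^T$ of IID bits with $\Pr(X_i=1)=p$. A \textit{linear extractor} is a binary $k\times n$ matrix $G$ of rank $k\geq 1$. Its output is $\bar Y=G\bar X$, with mass function $P$. The \textit{distance} and the \textit{entropy deficit} of the output are
\[
\tau_Y=\frac12\sum_{y\in\FF^k}\left|P(y)-2^{-k}\right|,
\qquad
D_Y=k\ln 2-\sum_{y\in\FF^k}P(y)\ln\frac{1}{P(y)} .
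\]
\end{defn}

In the notation of \cite{MST14} we have $\tau_Y=\delta_Y/2$, and the entropy rate is $H(\bar Y)=1-D_Y/(k\ln 2)$. Assuming $p<q$ costs nothing, since complementing the source only translates the output.

Three earlier results are close to ours. Hayashi \cite[Theorems 3 and 8]{Hay08} found the second-order asymptotics of the distance and of the deficit for the \emph{best} extractors of a given input length, and the Gaussian integral $\Psi$ used below already occurs there. We need instead a bound valid for \emph{every} matrix. Polyanskiy and Verd\'u \cite{PV14}, see also \cite{PW16}, used the Lipschitz property of the log-likelihood of a channel output to prove its concentration. This yields $D_Y=O(\sqrt n)$ for a fixed distance, but $n$ may be arbitrarily large compared with $k$. Finally, Wu \cite{Wu26} recently bounded the entropy of a Bernoulli vector conditioned on an affine subspace in terms of its marginals. Our main tool is an inequality of the same kind, and was prompted by his.

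Our main result is Theorem \ref{thm:main}, together with the matching examples of Theorem \ref{thm:lower}. For fixed $\varepsilon$, with $\tau$ bounded away from $1$ and $\ln(1/\tau)=o(k^{1/3})$, they give
\[
\sup\left\{D_Y:\ G \text{ has } k \text{ rows and } \tau_Y\le\tau\right\}
=(1+o(1))\sqrt{\frac{v\,k\ln 2}{h}}\;\Psi(\tau)
\]
as $k\to\infty$. Here $h$ and $v$ are the entropy and the varentropy of one source bit, and $\Psi(\tau)=\E(Z-z)_+$ for a standard normal $Z$ with $\Pr(Z>z)=\tau$. The constant comes from Theorem \ref{thm:var}, a sharp inequality between varentropy and entropy that holds at every length.

\section{A bound on the varentropy}

All logarithms are natural, and $x_+=\max(x,0)$.

\begin{defn}
The \textit{entropy} $S(Z)$ and the \textit{varentropy} $V(Z)$ of a random variable $Z$ with mass function $P_Z$ are the mean and the variance of $-\ln P_Z(Z)$.
\end{defn}

We use the abbreviations
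\[
\ell=\ln\frac qp,\qquad h=S(X_1)=p\ell+\ln\frac1q,\qquad v=V(X_1)=pq\ell^2,\qquad \sigma^2=\frac{v\,k\ln2}{h}.
\]
We write $\mu$ for the distribution of the source, whatever its length, and $e_i$ for the $i$-th unit vector. For a nonempty affine subspace $A\subseteq\FF^n$ let
\[
\pi_i=\Pr(X_i=1\mid \bar X\in A),\qquad r_i(A)=\frac{\mu(A+e_i)}{\mu(A)} .
\]
Flipping a bit multiplies $\mu$ by $p/q$ or by $q/p$, so
\begin{equation}\label{eq:r}
r_i(A)=(1-\pi_i)\frac pq+\pi_i\frac qp=1+\frac{\varepsilon}{pq}(\pi_i-p),
\qquad |\ln r_i(A)|\le\ell .
\end{equation}

We recall for comparison the following result \cite[Lemma 1]{Wu26}, which our proofs do not use.

\begin{thm}[Wu]\label{thm:wu}
The entropy of $\bar X$ conditioned on $\bar X\in A$ is at most $\frac hp\sum_i\min(\pi_i,1-\pi_i)$.
\end{thm}

Let $\alpha=\frac q\varepsilon\ln\frac1q$. If each minimum is replaced by $\pi_i$, Theorem \ref{thm:wu} can be rewritten as $\sum_i\alpha(1-r_i(A))\le-\ln\mu(A)$. To control a variance we have to add to the left side a term that is quadratic in $\ln r_i(A)$. We therefore define, for $r>0$,
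\[
\omega(r)=\alpha(1-r)+\frac{h}{\ell^2}\,(1+r)\,(\ln r)_+^2 .
\]
Substitution gives
\begin{equation}\label{eq:values}
\omega(1)=0,\qquad \omega(p/q)=\ln(1/q),\qquad \omega(q/p)=\ln(1/p).
\end{equation}
The function $\omega$ is convex. Indeed $(1+r)\ln^2r$ vanishes at $r=1$ together with its derivative, and its second derivative $2\left(1+r+(r-1)\ln r\right)/r^2$ is positive.

\begin{lem}\label{lem:scalar}
If $p\le a\le1$ and $m=p+\varepsilon a$, then
\[
\omega\left(\frac{1-m}{m}\right)\le\ln\frac1m-\frac{\varepsilon a}{m}\ln\frac1a .
\]
\end{lem}

\begin{proof}
Put $t=1-2a$, so that $1-2m=\varepsilon t$ and $m=a+tp=qa+p(1-a)$. Put also $\beta=\frac1\ell\left(\ln\frac{1-m}{m}\right)_+$. After multiplication by $m$ the claim reads
\begin{equation}\label{eq:scalar}
h\beta^2\le J(a):=tq\ln\frac1q+m\ln\frac1m-\varepsilon a\ln\frac1a .
\end{equation}

Suppose first that $a\ge\frac12$, so that $\beta=0$. We have $J(1)=0$, and since $m\ge qa$,
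\[
J'(a)=-2q\ln\frac1q+\varepsilon\ln\frac am\le(\varepsilon-2q)\ln\frac1q<0 .
\]
Hence $J(a)\ge0$, as required.

Suppose now that $p\le a<\frac12$. Then $\beta=\operatorname{artanh}(\varepsilon t)/\operatorname{artanh}(\varepsilon)$, and the convexity of $\operatorname{artanh}$ on $[0,1)$ gives $0<\beta\le t$. We introduce
\[
c=\frac1p\ln\frac1q\ge1,\qquad s=\frac ap\ge1,\qquad
x=\ell-\beta\ell=\ln\frac mp+\ln\frac{q}{1-m}\ge\ln(1+\varepsilon s),
\]
and $\kappa(u)=\frac{\ln(1+u)}{u}=\int_0^1\frac{d\theta}{1+\theta u}$. For $u>0$ we have $\kappa(u)\le1$ and $|\kappa'(u)|\le\frac12$. Using $h=p(\ell+c)$ and $m/a=1+t/s$, the two sides of \eqref{eq:scalar} become
\[
\frac{h\beta^2}{p}=\beta\ell+\beta(c\beta-x),
\qquad
\frac{J(a)}{p}=\ln\frac1m+tN,
\]
where $N=qc-\varepsilon\kappa(t/s)\ge0$. Since $\beta\ell\le\ln\frac1m$ and $0<\beta\le t$, it is enough to show that $ct-x\le N$, that is,
\begin{equation}\label{eq:kappa}
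\varepsilon\kappa(t/s)\le x+c(q-t).
\end{equation}
The difference $\ln(1+s)-s\ln(1+1/s)$ vanishes at $s=1$, and for $s\geq1$ its derivative is $\frac{2}{1+s}-\ln(1+\frac1s)\ge\frac2{1+s}-\frac1s\ge0$. Thus $\kappa(1/s)\le\ln(1+s)$, and
\[
\varepsilon\kappa(t/s)\le\varepsilon\kappa(1/s)+\frac{1-t}{2s}
\le\varepsilon\ln(1+s)+p\le\ln(1+\varepsilon s)+p\le x+p .
\]
As $c(q-t)\ge 2a-p\ge p$, this proves \eqref{eq:kappa}.
\end{proof}

\begin{thm}\label{thm:affine}
Every nonempty affine subspace $A\subseteq\FF^n$ satisfies
\[
\sum_{i=1}^n\omega\left(r_i(A)\right)\le\ln\frac{1}{\mu(A)} .
\]
\end{thm}

\begin{proof}
We use induction on $n$. If $A$ is a single point, which covers the case $n=0$, equality holds by \eqref{eq:values}.

Otherwise the set $B$ of coordinates that are not constant on $A$ is nonempty. Under the uniform distribution on $A$ each of them is a fair bit, so the weight $\sum_{i\in B}x_i$ has mean $|B|/2$. On $A$ the mass $\mu(x)$ is a decreasing function of this weight, so reweighting by $\mu$ cannot increase the mean. Hence $\pi_i\le\frac12$ for some $i\in B$, and we may assume that $i=n$.

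The slices $A_b=\{x\in\FF^{n-1}:(x,b)\in A\}$, $b=0,1$, are nonempty cosets of one subspace. If they coincide, then $r_n(A)=1$, $\mu(A)=\mu(A_0)$ and $r_i(A)=r_i(A_0)$ for $i<n$, so the claim follows from the one for $A_0$.

If they are disjoint, we consider their union $A_*$, which is affine because it is a projection of $A$. Let $a=\mu(A_0)/\mu(A_*)$ and $m=p+\varepsilon a$. The condition $\pi_n\le\frac12$ says that $p(1-a)\le qa$, that is, $a\ge p$. Moreover
\begin{equation}\label{eq:split}
\mu(A)=q\mu(A_0)+p\mu(A_1)=\varepsilon\mu(A_0)+p\mu(A_*)=m\,\mu(A_*),
\end{equation}
and $r_n(A)=(1-m)/m$. For $i<n$ we have in the same way $\mu(A+e_i)=\varepsilon\mu(A_0+e_i)+p\mu(A_*+e_i)$. Dividing by \eqref{eq:split} we obtain the convex combination
\[
r_i(A)=\frac{\varepsilon a}{m}\,r_i(A_0)+\frac pm\,r_i(A_*) .
\]
The convexity of $\omega$ and the induction hypothesis now give
\begin{align*}
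\sum_{i<n}\omega(r_i(A))
&\le\frac{\varepsilon a}{m}\ln\frac{1}{a\mu(A_*)}+\frac pm\ln\frac1{\mu(A_*)}\\
&=\ln\frac1{\mu(A)}-\ln\frac1m+\frac{\varepsilon a}{m}\ln\frac1a .
\end{align*}
Adding the bound of Lemma \ref{lem:scalar} for $\omega(r_n(A))$ completes the proof.
\end{proof}

We apply this to the fibres $A=\{x:Gx=y\}$ of an extractor. Let $g_1,\ldots,g_n$ be the columns of $G$, and set
\[
F(y)=\ln\left(2^kP(y)\right),\qquad
\Delta_i(y)=F(y+g_i)-F(y),\qquad
\Gamma(y)=pq\sum_{i=1}^n\Delta_i(y)^2 .
\]
Then $\Delta_i(y)=\ln r_i(A)$, and in particular $|\Delta_i(y)|\le\ell$. Inside probabilities and expectations these functions are evaluated at $\bar Y$.

\begin{lem}\label{lem:gradient}
There is a constant $K$, depending only on $\varepsilon$, such that the following hold for every linear extractor.
\begin{enumerate}
\item $\Gamma(y)\le K\sigma^2$ for all $y$.
\item $\E\,\Gamma\le\frac vh S(\bar Y)$.
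\item If $w:\mathbb{R}\to[0,\infty)$ is $L$-Lipschitz and vanishes outside $[s,s']\subset[0,\infty)$, then
\[
\E\left[w(F)\Gamma\right]\le\sigma^2\,\E\,w(F)+K\sigma^2L\,\Pr\left(s-\ell\le F\le s'+\ell\right).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Conditioning on the bits outside a set of $k$ independent columns shows that $P(y)\ge p^k$. The number $-\ln P(y)$ is the relative entropy, with respect to $\mu$, of the law of $\bar X$ given $\bar Y=y$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, so Pinsker's inequality gives $2\sum_i(\pi_i-p)^2\le k\ln\frac1p$. By \eqref{eq:r} we have $|\Delta_i(y)|\le\frac qp|r_i(A)-1|=\varepsilon|\pi_i-p|/p^2$, and the first statement follows.

Now let $W$ be a nonnegative function on $\FF^k$. For a fixed $i$ write $y'=y+g_i$. The map $y\mapsto y'$ is an involution that changes the sign of $\Delta_i$, hence
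\[
\sum_yW(y)\left(P(y)-P(y')\right)=\frac12\sum_y\left(W(y)-W(y')\right)\left(P(y)-P(y')\right)
\]
and
\[
\sum_yW(y)\left(P(y)+P(y')\right)\Delta_i(y)_+^2
=\E\left[W\Delta_i^2\right]+\sum_y\left(W(y)-W(y')\right)P(y')\Delta_i(y)_+^2 .
\]
We also have $|P(y)-P(y')|\le e^\ell P(y)|\Delta_i(y)|$ and $P(y')\Delta_i(y)^2\le\ell e^\ell P(y)|\Delta_i(y)|$. We multiply the inequality of Theorem \ref{thm:affine} for the fibre over $y$ by $W(y)P(y)$ and sum over $y$. With the two identities and $v=pq\ell^2$, this yields
\begin{equation}\label{eq:weighted}
\frac hv\,\E[W\Gamma]\le\E\left[W\ln\frac1P\right]
+K'\sum_{i=1}^n\E\left[\left|W(\bar Y)-W(\bar Y+g_i)\right||\Delta_i|\right],
\end{equation}
where $K'=e^\ell(\alpha/2+h/\ell)$. The choice $W=1$ gives the second statement.

For the third take $W=w(F)$. Where $W>0$ we have $F\ge0$, so $\ln\frac1P\le k\ln2$. The difference $|W(y)-W(y')|$ is at most $L|\Delta_i(y)|$, and it is zero unless $s-\ell\le F(y)\le s'+\ell$. The sum in \eqref{eq:weighted} is therefore at most $\frac{L}{pq}\,\E[\Gamma\,\mathbf 1_{\{s-\ell\le F\le s'+\ell\}}]$, and we conclude with the first statement.
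\end{proof}

\begin{thm}\label{thm:var}
For every linear extractor applied to an IID source,
\[
\frac{V(\bar Y)}{S(\bar Y)}\le\frac{V(\bar X)}{S(\bar X)}=\frac vh .
\]
In particular $V(\bar Y)\le\sigma^2$.
\end{thm}

\begin{proof}
The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable, the others being fixed. For the function $x\mapsto F(Gx)$ it reads $V(\bar Y)\le\E\,\Gamma$. We apply the second statement of Lemma \ref{lem:gradient}, and then $S(\bar Y)\le k\ln2$.
\end{proof}

Equality holds in the first bound whenever $G$ is invertible. The Lipschitz estimate $|\Delta_i|\le\ell$ alone gives $V(\bar Y)\le nv$, so the theorem replaces the input length $n$ by $S(\bar Y)/h\le n$. Linearity is needed: for the product $X_1\cdots X_n$ the ratio $V/S$ tends to infinity with $n$.

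\section{An entropy bound}

The entropy bound of \cite{MST14} is a consequence of the following inequality, which is found in \cite{Sas13} and goes back to \cite{Aud07, Zha07}. We state it for the comparison with the uniform distribution.

\begin{thm}[Audenaert, Zhang; Sason]\label{thm:sason}
For any random variable $\bar Y$ with values in $\FF^k$,
\[
D_Y\le\tau_Y\ln(2^k-1)+\tau_Y\ln\frac1{\tau_Y}+(1-\tau_Y)\ln\frac1{1-\tau_Y}.
\]
\end{thm}

To improve on this for linear extractors, we express both quantities through $F$:
\[
D_Y=\E F,\qquad \tau_Y=\E\left(1-e^{-F}\right)_+=\E\left(e^{-F}-1\right)_+ .
\]
For $x\ge0$ we have $x\le e^x-1$ and $x\le(1+x)(1-e^{-x})$. It follows that, for every $M>0$,
\begin{equation}\label{eq:basic}
\E F_+-\tau_Y\le D_Y\le\E F_+,
\qquad
\E\min(F_+,M)\le(1+M)\tau_Y .
\end{equation}
Theorem \ref{thm:var} already gives a first bound, with no unspecified constant.

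\begin{cor}\label{cor:explicit}
Every linear extractor with $\tau_Y\le\tau<1$ satisfies
\[
D_Y\le\sigma\sqrt{\frac{\tau}{1-\tau}}+\frac{\tau}{1-\tau}.
\]
\end{cor}

\begin{proof}
The variable $U=(1-e^{-F})_+$ lies in $[0,1]$ and has mean $\tau_Y$, so its variance is at most $\tau_Y(1-\tau_Y)$. Since $F(1-U)\le U$,
\[
D_Y\le\tau_Y+\E[FU]=\tau_Y+\tau_YD_Y+\operatorname{Cov}(F,U).
\]
By Theorem \ref{thm:var} the covariance is at most $\sigma\sqrt{\tau_Y(1-\tau_Y)}$, and it remains to solve for $D_Y$.
\end{proof}

For instance, take $\varepsilon=0.2$, $\tau=0.01$ and $k=163$, the dimension of the larger Reed--Muller code in \cite{MST14}. Theorem \ref{thm:sason} allows a loss of $1.71$ bits, and Corollary \ref{cor:explicit} a loss of $0.39$ bits.

The corollary does not have the right dependence on $\tau$. To find it we replace the variance by an isoperimetric inequality.

\begin{defn}
Let $\varphi$ be the standard normal density and $Q(z)=\int_z^\infty\varphi$. For $t=Q(z)\in(0,1)$ we set
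\[
I(t)=\varphi(z),\qquad R(t)=\frac{t}{I(t)},\qquad
\Psi(t)=\int_0^tR=\int_z^\infty Q=\varphi(z)-zt ,
\]
and by continuity $I(0)=I(1)=R(0)=\Psi(0)=0$.
\end{defn}

The function $I$ is the Gaussian isoperimetric profile. It is symmetric about $\frac12$, bounded by $1$, and concave with $I''=-1/I$. Consequently $R$ is increasing. The usual estimates for $Q$ give $\Psi(t)\sim t/\sqrt{2\ln(1/t)}$ as $t\to0$.

By concavity $I(t)\ge(1-t)I(t/2)$, and clearly $\Psi(t)\ge\frac t2R(\frac t2)$. These two facts give the first of the following inequalities, and the second follows by integrating $(\ln\Psi)'=R/\Psi$:
\begin{equation}\label{eq:psi}
tR(t)\le\frac{4\Psi(t)}{1-t},
\qquad
\Psi(t')\le\left(\frac{t'}{t}\right)^{4/(1-t')}\Psi(t)
\qquad(0<t\le t'<1).
\end{equation}

We need a version for biased bits of Bobkov's inequality \cite{Bob97}, with the exact constant $\sqrt{pq}$ on small increments. The induction in the proof below is Bobkov's. Inequalities of this type were applied to linear codes by Tillich and Z\'emor \cite{TZ00}, in the study of decoding thresholds. For $a,b\in[0,1]$ let
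\[
\rho(a,b)=\sqrt{pq}\left(|a-b|+\frac{(a-b)^2}{a+b}+\frac{(a-b)^2}{2-a-b}\right),
\]
with $0/0=0$. Each summand is symmetric and jointly convex, and hence so is $\rho$.

\begin{lem}\label{lem:bobkov}
For $f:\FF^n\to[0,1]$ put $\rho_i(x)=\rho(f(x),f(x+e_i))$. Then, with expectations taken under $\mu$,
\[
I(\E f)\le\E\sqrt{I(f)^2+\rho_1^2+\cdots+\rho_n^2}.
\]
\end{lem}

\begin{proof}
Let $n=1$. We may assume that $a=f(0)$ and $b=f(1)$ are distinct, so that $m=\E f\in(0,1)$. Put
\[
\zeta=\max\left\{\frac{|a-b|}{\max(a,b)},\ \frac{|a-b|}{\max(1-a,1-b)}\right\}\le1 .
\]
By concavity $I(t)\ge\frac tmI(m)$ for $t\le m$, and $I(t)\ge\frac{1-t}{1-m}I(m)$ for $t\ge m$. Hence $I(f)\ge(1-\zeta)I(m)$, and so $I(m+s(f-m))\ge(1-s\zeta)I(m)$ for $0\le s\le1$. Taylor's formula gives
\begin{align*}
I(m)-\E I(f)&=\E\left[(f-m)^2\int_0^1\frac{1-s}{I(m+s(f-m))}\,ds\right]\\
&\le\frac{pq(a-b)^2}{I(m)}\int_0^1\frac{1-s}{1-s\zeta}\,ds .
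\end{align*}
The last integral is convex in $\zeta$ and equals $\frac12$ at $0$ and $1$ at $1$, so it is at most $\frac{1+\zeta}2$. Therefore
\[
I(m)^2-(\E I(f))^2\le2I(m)\left(I(m)-\E I(f)\right)\le pq(a-b)^2(1+\zeta)\le\rho(a,b)^2 .
\]
In the last step we used $1+\zeta\le(1+\frac\zeta2)^2$ and $\frac\zeta2\le\frac{|a-b|}{a+b}+\frac{|a-b|}{2-a-b}$. The case $n=1$ now follows from Jensen's inequality.

For $n>1$ let $\E'$ be the expectation over the first $n-1$ coordinates, and let $\tilde f=\E'f$, a function of $x_n$. Put $U=\sqrt{I(f)^2+\rho_1^2+\cdots+\rho_{n-1}^2}$. The induction hypothesis gives $I(\tilde f)\le\E'U$, and convexity gives $\rho(\tilde f(0),\tilde f(1))\le\E'\rho_n$. By the case $n=1$ and the convexity of the Euclidean norm,
\[
I(\E f)\le\E\sqrt{(\E'U)^2+(\E'\rho_n)^2}\le\E\sqrt{U^2+\rho_n^2}. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Fix $\varepsilon,\tau_0\in(0,1)$. There is a constant $K=K(\varepsilon,\tau_0)$ such that, for all $k$ and $n$, every linear extractor with $\tau_Y\le\tau\le\tau_0$ satisfies
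\begin{equation}\label{eq:main}
D_Y\le(1+\theta)\,\sigma\,\Psi(\tau)+\frac{K\tau}{\theta}
\qquad\text{for every }0<\theta\le1 .
\end{equation}
\end{thm}

\begin{proof}
In this proof $K$ stands for constants that depend only on $\varepsilon$ and $\tau_0$ and may change from line to line. We take a parameter $T\ge2/(1-\tau_0)$ and put $\tau'=(1+1/T)\tau$. Then $\tau'\le(1+\tau_0)/2$, and \eqref{eq:basic} with $M=T$ gives
\begin{equation}\label{eq:tail}
\Pr(F\ge T)\le\tau' .
\end{equation}

We first smooth the tail of $F$ on the scale $T$. Let $\chi(x)$ be $0$ for $x\le0$, $\sin^2\frac{\pi x}{2T}$ for $0\le x\le T$, and $1$ for $x\ge T$. For $s\ge s_0:=T+\ell$ define
\[
u(s)=\E\,\chi(F-s),\qquad \nu(s)=\Pr(s-\ell\le F\le s+T+\ell).
\]
The function $u$ is continuously differentiable and vanishes for large $s$. By \eqref{eq:tail},
\begin{equation}\label{eq:unu}
u(s)\le\tau',\qquad\int_{s_0}^\infty\nu(s)\,ds\le(T+2\ell)\tau'\le KT\tau' .
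\end{equation}

We next derive a differential inequality for $u$. The derivative $\chi'$ is Lipschitz with constant $\frac{\pi^2}{2T^2}$, and $\sqrt\chi$ and $\sqrt{1-\chi}$ are Lipschitz with constant $\frac{\pi}{2T}$. Since $\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2$, for $|\Delta|\le\ell$ we obtain
\[
\rho\left(\chi(x),\chi(x+\Delta)\right)\le\sqrt{pq}\,|\Delta|\left(\chi'(x)+\frac{K}{T^2}\,\mathbf 1_{[-\ell,\,T+\ell]}(x)\right).
\]
We apply Lemma \ref{lem:bobkov} to $f(x)=\chi(F(Gx)-s)$. The term $I(f)$ vanishes unless $s<F<s+T$, so $\E I(f)\le\nu(s)$. Using also $\Gamma\le K\sigma^2$, we get
\[
I(u(s))\le\nu(s)+\E\left[\chi'(F-s)\sqrt\Gamma\right]+\frac{K\sigma}{T^2}\,\nu(s).
\]
Now $\sqrt\Gamma\le\frac12(\sigma+\Gamma/\sigma)$. The third statement of Lemma \ref{lem:gradient}, with $w(x)=\chi'(x-s)$, bounds the middle term by $\sigma\,\E\chi'(F-s)+K\sigma T^{-2}\nu(s)$. As $\E\chi'(F-s)=-u'(s)$, we arrive at
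\begin{equation}\label{eq:ode}
I(u(s))\le-\sigma u'(s)+K\left(1+\frac{\sigma}{T^2}\right)\nu(s).
\end{equation}

We multiply \eqref{eq:ode} by $R(u(s))$, which is at most $R(\tau')$. The left side becomes $u(s)$, and the first term on the right becomes $-\sigma\frac{d}{ds}\Psi(u(s))$. Integrating and using \eqref{eq:unu},
\[
\int_{s_0}^\infty u(s)\,ds\le\sigma\Psi(\tau')+K\left(T+\frac\sigma T\right)\tau'R(\tau').
\]
Here $R(\tau')\le K$, while \eqref{eq:psi} gives $\tau'R(\tau')\le K\Psi(\tau')$ and $\Psi(\tau')\le(1+K/T)\Psi(\tau)$. Moreover $u(s)\ge\Pr(F\ge s+T)$. With $M=s_0+T$ we therefore have
\[
\E(F-M)_+\le\int_{s_0}^\infty u(s)\,ds\le\left(1+\frac KT\right)\sigma\Psi(\tau)+KT\tau .
\]
Finally \eqref{eq:basic} gives $D_Y\le(1+M)\tau+\E(F-M)_+$, and $1+M\le KT$. Choosing for $T$ a sufficiently large constant multiple of $1/\theta$ proves \eqref{eq:main}.
\end{proof}

The choices $\theta=1$ and $\theta=k^{-1/4}$ give, with constants depending on $\varepsilon$ and $\tau_0$,
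\[
D_Y=O\left(\tau+\tau\sqrt{\frac{k}{\ln(1/\tau)}}\right)
\qquad\text{and}\qquad
D_Y\le\sigma\Psi(\tau)+O\left(k^{1/4}\tau\right).
\]
In particular $D_Y=O(\tau)$ when $\tau$ is exponentially small in $k$, whereas Theorem \ref{thm:sason} loses a factor of order at least $k$.

We remark that neither the fixed bias nor linearity can be dropped. If $G$ generates the simplex code, every nonzero codeword has weight $2^{k-1}$. The output is then the zero vector with probability $\gamma=\varepsilon^{2^{k-1}}$ and a uniform vector otherwise, so $\tau_Y\le\gamma$ and $D_Y\ge(\gamma k-1)\ln2$. If $\varepsilon$ may approach $1$ as $k$ grows, $\gamma$ can be kept constant, and Theorem \ref{thm:sason} is tight to first order. For fixed $\varepsilon$, a nonlinear function of sufficiently many source bits approximates the same output distribution as closely as we wish.

\section{A matching lower bound on the deficit}

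We now show that the leading term of Theorem \ref{thm:main} is attained. The extremal matrices are random ones with just enough columns to reach the distance $\tau$. For fixed $\tau$ the computation is essentially that of \cite{Hay08}, combined with the leftover hash argument of \cite{ILL89}. We give it in full because we also let $\tau$ tend to zero.

We use Cram\'er's theorem \cite[Section XVI.7]{Fel71} in the following form. If $Z_n$ is the standardized sum of $n$ independent copies of a bounded nonconstant random variable and $x_n=o(n^{1/6})$, then $\Pr(Z_n>x)/Q(x)\to1$ uniformly for $x\le x_n$. We also use the standard facts that $Q$ is log-concave and that $|(\ln Q)'(x)|=\varphi(x)/Q(x)\le1+|x|$.

\begin{thm}\label{thm:lower}
Fix $\varepsilon,\tau_0\in(0,1)$, and let $\tau=\tau(k)\in(0,\tau_0]$ satisfy $\ln(1/\tau)=o(k^{1/3})$. For all large $k$ there is a linear extractor with $k$ rows such that
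\[
\tau_Y\le\tau\qquad\text{and}\qquad D_Y\ge(1-o(1))\,\sigma\,\Psi(\tau).
\]
\end{thm}

\begin{proof}
Fix $0<\theta<1$. Define $z$ and $z_0$ by $Q(z)=(1-\theta)\tau$ and $Q(z_0)=\tau_0$, and put
\[
\zeta=1+|z|,\qquad T=2\ln\frac1{\theta\tau},\qquad n=\left\lceil\frac{k\ln2+z\sigma}{h}\right\rceil .
\]
Then $z\ge z_0$, $\zeta=o(k^{1/6})$, $T=O(\zeta^2)$ and $\sqrt{nv}=\sigma+O(\zeta)$. Since $h<\ln2$, we have $n>k$ for large $k$.

Let $\Lambda=\ln(2^k\mu(\bar X))$. We can write $\Lambda=\sqrt{nv}\,(Z_n-z')$, where $Z_n$ is a standardized sum as above and
\[
z'=\frac{nh-k\ln2}{\sqrt{nv}}=z+O\left(\frac{\zeta^2}{\sqrt k}\right).
\]
At a point of $[z,z+\ln k]$, moving the argument of $Q$ by $O(\zeta^2/\sqrt k)$ changes $\ln Q$ by $O((\zeta+\ln k)\zeta^2/\sqrt k)=o(1)$. Cram\'er's theorem therefore gives
\begin{align}
\Pr(\Lambda>-T)&=(1+o(1))(1-\theta)\tau,\label{eq:cramer1}\\
\Pr\left(\Lambda>x\sqrt{nv}\right)&=(1+o(1))\,Q(z+x)\quad\text{uniformly for }0\le x\le\ln k.\label{eq:cramer2}
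\end{align}

We choose $G$ uniformly among the $k\times n$ matrices of rank $k$. Two distinct inputs have the same image with probability $(2^{n-k}-1)/(2^n-1)\le2^{-k}$. For a given $G$ let $P_1(y)=\Pr(\bar Y=y,\ \Lambda\le-T)$. Its total mass $M=\Pr(\Lambda\le-T)$ does not depend on $G$. Every input that contributes to $P_1$ has mass at most $2^{-k}e^{-T}$, so
\[
\E_G\sum_y\left(P_1(y)-M2^{-k}\right)^2=\E_G\sum_yP_1(y)^2-M^22^{-k}\le2^{-k}e^{-T}.
\]
By the triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:cramer1},
\[
\E_G\,\tau_Y\le(1-M)+\tfrac12e^{-T/2}=\left(1-\tfrac\theta2+o(1)\right)\tau .
\]
Hence for large $k$ some $G$ has $\tau_Y\le\tau$, and we fix such a matrix.

Since $P(Gx)\ge\mu(x)$ for all $x$, we have $F\ge\Lambda$. From \eqref{eq:basic} and \eqref{eq:cramer2},
\[
D_Y+\tau\ge\E\Lambda_+\ge(1-o(1))\,\sigma\int_0^{\ln k}Q(z+x)\,dx .
\]
Log-concavity gives $Q(x+\ln k)/Q(x)\le Q(z_0+\ln k)/Q(z_0)=o(1)$ for all $x\ge z_0$. The integral is thus $(1-o(1))\Psi((1-\theta)\tau)$, and \eqref{eq:psi} yields
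\[
D_Y+\tau\ge(1-o(1))(1-\theta)^{4/(1-\tau_0)}\,\sigma\Psi(\tau).
\]
By \eqref{eq:psi} we also have $\tau/\Psi(\tau)=O(1/R(\tau))=O(\zeta)$, so that $\tau=o(\sigma\Psi(\tau))$. Letting $\theta$ tend to zero sufficiently slowly finishes the proof.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower}, together with the relation $\tau=o(\sigma\Psi(\tau))$ just observed, determine the best entropy rate that can be inferred from the distance.

\begin{cor}\label{cor:rate}
Under the hypotheses of Theorem \ref{thm:lower}, the infimum of the entropy rate $H(\bar Y)$ over all linear extractors with $k$ rows, any number of columns and $\tau_Y\le\tau$ is
\[
1-(1+o(1))\sqrt{\frac{v}{h\,k\ln2}}\;\Psi(\tau).
\]
\end{cor}

For fixed $\tau$, Theorem \ref{thm:sason} guarantees only a rate of $1-\tau-o(1)$. In fact the rate tends to $1$, even if the distance from uniform is as large as $0.99$.

\section{Conclusions}

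We have examined the step from total variation distance to entropy in the analysis of linear extractors. For IID input of fixed bias and a distance bounded away from $1$, the factor $k$ in the continuity inequality can be replaced by a factor of order $\sqrt k$. When $\ln(1/\tau)=o(k^{1/3})$, the resulting bound $\sigma\Psi(\tau)$ cannot be improved even in its constant. Among all matrices that reach a given distance in this range, random matrices with as few columns as the distance permits lose asymptotically the most entropy.

The same statements apply to coset coding against an eavesdropper on a binary symmetric channel with crossover probability $p$. If $C$ is uniform on $\FF^n$, the message is $GC$ and the eavesdropper sees $C+\bar X$, then $D_Y$ is the leaked mutual information and $\tau_Y$ is the distance of message and observation from independence.

Theorem \ref{thm:main} holds for arbitrarily small $\tau$, but we have not shown that it is sharp outside the range of Theorem \ref{thm:lower}. We have also not optimized its constant $K$, so for numerical work at short lengths Corollary \ref{cor:explicit} is the bound to use.

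\end{document}
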